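\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\overline{\theta}}
\newcommand{\be}{\overline{\epsilon}}
\newcommand{\bg}{\overline{\gamma}}
\newcommand{\po}{\theta^{\mathrm{PO}}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for\\ Performative Robust Optimal Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative federated learning, each client's data react to the model that the client deploys. Zheng, Tan, Xie, Zhang and Yener proposed two algorithms for this setting, \textsc{PoFL} and \textsc{ProFL}. Their main theorem gives linear convergence to a neighborhood of the performative optimum under the Polyak--{\L}ojasiewicz condition and data contamination. We give a short proof of that theorem, with the same constants and the same range of learning rates. We regard averaging over clients as an orthogonal projection. One Pythagorean identity then bounds both the global step and the disagreement between clients, and one triangle inequality accounts for all the errors. The original argument bounds client drift as though clients moved along exact gradients. A few additional lines let ours cover the estimated gradients that the algorithms use, however large their errors.
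\end{abstract}

\section{Introduction}

In federated learning (FL), clients take gradient steps on their own data and a server periodically averages their models \citep{mcmahan}. In performative prediction (PP), the data distribution depends on the deployed model \citep{perdomo}. When both features are present, a client that seeks the \emph{performative optimal} (PO) point has to estimate how its distribution responds to the model, and its samples may be contaminated.

\citet{profl} designed \textsc{PoFL} and \textsc{ProFL} for this problem. Their Theorem~1 bounds the excess risk by a geometric transient plus a term that records estimation error, residual contamination and client drift. Their analysis has seven lemmas. It expands the one-step inequality into auxiliary terms $T_1,\dots,T_4$ and bounds the global step, the drift and the gradient error through separate chains of squared inequalities. This paper shows that most of that bookkeeping disappears when all these quantities are measured in one Hilbert space.

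\subsection{Related Work}

\citet{perdomo} introduced PP. \citet{izzo} estimated the performative gradient (PG) by finite differences along the trajectory, and \citet{hamaguchi} analyzed a finite-difference method for wider families of distributions. These works are centralized. \citet{jin} studied PP in FL, with convergence to a performatively stable point.

The outer frame of our proof is classical and is shared with \citet{profl}. Combining smoothness with the Polyak--{\L}ojasiewicz (PL) inequality goes back to \citet{polyak}; see also \citet{karimi}. Writing the descent inequality in terms of the squared gradient error is familiar from \citet{page}. \citet{ajalloeian} treat biased gradients under the PL condition without local steps, and \citet{haddadpour} treat local steps under the PL condition. We take the virtual averaged iterate from \citet{stich}, who builds on \citet{mania}. Stich's Lemma~3.3 bounds drift by the second moment of the steps. Our drift estimate refines that idea by keeping the squared mean step, which that bound discards.

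The closest work is \citet{profl} itself. The model, the algorithms, the theorem and the convexity step in Lemma~\ref{le:mix} are theirs. We know of no other proof of their theorem.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof at full strength.} Appendix~\ref{pr:main} derives the bound from a Pythagorean identity, a triangle inequality and the descent inequality. It keeps every constant, the negative term $-g_{\min}^2/2$ and the whole range $0<\eta<1/\rho$. No lemma of \citet{profl} is invoked.

\item \textbf{Drift under estimated gradients.} Lemma~7 of \citet{profl} writes the local updates as sums of exact gradients. We do not make this substitution, and we do not assume that the estimates obey the bound on the exact gradients.

\item \textbf{Direct estimator bounds.} The theorem takes two error constants as inputs. For completeness, Lemma~\ref{le:explicit} computes admissible values for them, using a single residual matrix for the Jacobian.
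\end{itemize}

\section{System Model}

\subsection{Performative Prediction Model}

Let $\Theta\subseteq\mathbb{R}^d$ be closed and convex. Clients $i\in\mathcal V=\{1,\dots,N\}$ have weights $\alpha_i\ge0$ that sum to one. A model $\theta$ induces at client $i$ a distribution $D_i(\theta)$ with density $p(z;f_i(\theta))$. For a loss $\ell$, the local and global performative risks are
\[
\cL_i(\theta)=\E_{Z\sim D_i(\theta)}[\ell(Z;\theta)],\qquad \cL=\sum_i\alpha_i\cL_i ,
\]
and $\po$ minimizes $\cL$. Write $J_i=df_i/d\theta$ and $\chi(z;f)=\partial_f\log p(z;f)$. The local PG $\nabla\cL_i(\theta)$ is the mean under $D_i(\theta)$ of
\begin{equation}\label{eq:psi}
\psi(z)=\nabla\ell(z;\theta)+\ell(z;\theta)\,J_i(\theta)^\top\chi(z;f_i(\theta)).
\end{equation}

\subsection{Data Contamination Model}

As in \citet{huber}, client $i$ observes the mixture $(1-\epsilon_i^{\mathrm{orig}})D_i(\theta)+\epsilon_i^{\mathrm{orig}}Q_i$, where $Q_i$ is fixed and unknown. Let $W$ bound the Wasserstein-1 distance between $D_i(\theta)$ and $Q_i$ over all clients and deployed models. This is $W_1(D,Q)_{\max}$ in \citet{profl}.

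\section{Algorithm Design}

We recall the two algorithms. At iteration $t$, client $i$ deploys $\theta_i^t$ and draws a sample. \textsc{PoFL} retains all of it, while \textsc{ProFL} retains the part that passes a spectral filter. Let $\epsilon_i^t$ be the fraction of retained points that came from $Q_i$, and put
\[
\be=\max_{0\le t<T}\sum_i\alpha_i\E[\epsilon_i^t].
\]
From the retained points the client computes an estimate $\widehat f_i^t$ of $f_i(\theta_i^t)$. Its Jacobian estimate is $\widehat J_i^t=\Delta\widehat f_i(\Delta\theta_i)^\dagger$, where the two matrices have columns $\widehat f_i^{t-k}-\widehat f_i^t$ and $\theta_i^{t-k}-\theta_i^t$ for $1\le k\le H$. During the warm-up $t<H$ it uses $\widehat J_i^t=0$. \textsc{ProFL} may also adapt the sample size and average the Jacobian estimates within clusters of clients.

Let $\widehat\psi$ be \eqref{eq:psi} with these estimates in place of $f_i$ and $J_i$. The estimated PG $g_i^t$ is the average of $\widehat\psi$ over the retained points, and the local update is $\theta_i^{t+1}=\theta_i^t-\eta g_i^t$. Put $\bt^t=\sum_i\alpha_i\theta_i^t$ and $g^t=\sum_i\alpha_ig_i^t$. Whenever $R$ divides $t$, every local model is reset to $\bt^t$ before it is deployed. The reset preserves the average, so
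\begin{equation}\label{eq:avg}
\bt^{t+1}=\bt^t-\eta g^t\qquad\text{for all }t.
\end{equation}
As in the original analysis, all clients participate and the iterates lie in $\Theta$.

\section{Performance Analysis}

The following hypotheses are all used by \citet{profl}; Section~\ref{sec:disc} locates each one in their paper. The proofs are in the Appendix.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla\cL_i$ is $L(1+\gamma_i)$-Lipschitz on $\Theta$.
\end{assumption}

\begin{assumption}[PL condition]\label{as:pl}
For some $\rho>0$, $\frac12\|\nabla\cL(\theta)\|^2\ge\rho\,(\cL(\theta)-\cL(\po))$ on $\Theta$.
\end{assumption}

\begin{assumption}[Gradient bound]\label{as:G}
$\|\nabla\cL_i(\theta)\|\le G$ for all $i\in\mathcal V$ and $\theta\in\Theta$.
\end{assumption}

\subsection{Error of the performative gradient}

Let $e_i^t=g_i^t-\nabla\cL_i(\theta_i^t)$. Define $e_{i,D}^t$ and $e_{i,Q}^t$ in the same way, but average $\widehat\psi$ over only the clean or only the contaminated retained points. The error of an empty group is zero by convention.

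\begin{assumption}[Error constants]\label{as:err}
The numbers $\omega_D,\omega_Q\ge0$ and $\omega_{D,Q}:=\omega_D+LW+\omega_Q$ satisfy, for all $i$ and $t<T$,
\[
\E\big[\|e_{i,D}^t\|^2\mid\epsilon_i^t\big]\le\omega_D^2,\qquad
\E\big[\|e_{i,Q}^t\|^2\mid\epsilon_i^t\big]\le\omega_{D,Q}^2 .
\]
\end{assumption}

\begin{lemma}[Mean-square error]\label{le:mix}
Under Assumption~\ref{as:err}, for every $t<T$,
\begin{equation}\label{eq:omega}
\sum_i\alpha_i\E\|e_i^t\|^2\le\omega^2:=(1-\be)\,\omega_D^2+\be\,\omega_{D,Q}^2 .
\end{equation}
\end{lemma}

Lemma~\ref{le:explicit} in Appendix~\ref{pr:explicit} also derives \eqref{eq:omega} directly from the sampling model, with explicit $\omega_D$ and $\omega_Q$.

\subsection{Convergence analysis}

Put $\bg=\sum_i\alpha_i\gamma_i$, $\sigma_\gamma^2=\sum_i\alpha_i(\gamma_i-\bg)^2$ and $g_{\min}^2=\min_{0\le t<T}\E\|g^t\|^2$. Let $a_t=\E[\cL(\bt^t)-\cL(\po)]$.

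\begin{theorem}[Theorem~1 of \citealp{profl}]\label{th:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:G} hold, together with Assumption~\ref{as:err} or just its consequence \eqref{eq:omega}. If $0<\eta<1/\rho$, the iterates of \textup{\textsc{PoFL}} and of \textup{\textsc{ProFL}} satisfy
\[
a_T\le(1-\rho\eta)^Ta_0+\frac{1-(1-\rho\eta)^T}{\rho}\,B,
\]
where
\[
B=\omega^2-\frac{g_{\min}^2}{2}+L(1+\bg)\eta\,(\omega^2+G^2)
+4L^2(R-1)^2G^2\eta^2\big((1+\bg)^2+\sigma_\gamma^2\big).
\]
\end{theorem}

\textit{Discussion of Theorem~\ref{th:main}.} Set
\[
\overline L=L(1+\bg),\qquad
\Lambda^2=\sum_i\alpha_iL^2(1+\gamma_i)^2=L^2\big((1+\bg)^2+\sigma_\gamma^2\big),\qquad
\beta=\Lambda(R-1)\eta .
\]
The last term of $B$ is then $4\beta^2G^2$. The proof shows that the averaged model performs gradient descent with root-mean-square error at most $\omega+\beta s$, where $s$ measures the disagreement between the clients' steps. The mean step and the disagreement are orthogonal components of the local steps, so $s^2+g_{\min}^2\le(G+\omega)^2$. The theorem follows from these two facts. For small learning rates they also remove the third term of $B$.

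\begin{corollary}[Small learning rates]\label{cor}
If in addition $\overline L\eta\le1$, then
\[
a_T\le(1-\rho\eta)^Ta_0+\frac{\big(\omega+\beta(G+\omega)\big)^2}{2\rho}.
\]
\end{corollary}

\subsection{Discussion}\label{sec:disc}

\noindent\textbf{Agreement with the original hypotheses.}
Assumptions~\ref{as:smooth} and~\ref{as:pl} are contained in Assumptions~2 and~4 of \citet{profl}. Their Lemma~1 introduces $G$ by compactness as a bound on $\nabla\ell$. Their proofs of Theorem~1 and Lemma~7 use it as a bound on $\nabla\cL_i$, which is Assumption~\ref{as:G}. Assumption~\ref{as:err} is the pair of inequalities explicitly assumed in the proof of their Lemma~5. Our $\omega_D,\omega_Q,\omega_{D,Q}$ are their overlined constants, which are uniform over clients and iterations. Their remaining assumptions are not needed for Theorem~\ref{th:main}. Their Corollary~1 is the case $\be=0$.

\smallskip
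\noindent\textbf{The confidence level.}
The original statement carries the qualifier ``with probability at least $1-T\varphi$'', where $\varphi=\sum_i\varphi_i$. Both sides of the bound are deterministic, and under \eqref{eq:omega} it holds outright. One may instead allow client $i$'s estimate to fail with probability $\varphi_i$ per iteration, and impose the error bounds conditionally on no failure. That event has probability at least $1-T\varphi$. The proofs of Theorem~\ref{th:main} and Lemma~\ref{le:mix} need neither independence nor unbiasedness of the estimates, so they apply with all expectations conditioned on it.

\smallskip
\noindent\textbf{Client drift.}
If the local steps are exact gradients, as in the original Lemma~7, then $s\le G$. More generally, $s\le2G$ whenever $\omega\le G$. In these cases the last step of our proof takes one line. The case $s>2G$ is needed only for estimates so inaccurate that the original drift argument does not apply to them.

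\section{Conclusion and Future Work}

The convergence bound for \textsc{PoFL} and \textsc{ProFL} depends on the estimator only through its mean-square error, and it follows from one orthogonal decomposition of the local steps. Like the original analysis, ours does not address partial participation or quantify how much contamination the filter removes. A bound of the latter kind could be inserted directly into \eqref{eq:omega}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{pr:main}

\begin{proof}
Draw a client $I$ with $\Pr(I=i)=\alpha_i$, independently of the run. For random vectors write $\langle X,Y\rangle=\E[X^\top Y]$ and $\nn{X}^2=\langle X,X\rangle$.

\smallskip
\noindent\textit{Projection.}
Averaging over $I$ is an orthogonal projection, and it maps $g_I^t$ to $g^t$. Since $g_I^t=\nabla\cL_I(\theta_I^t)+e_I^t$,
\begin{equation}\label{eq:pyth}
\nn{g_I^t-g^t}^2+\nn{g^t}^2=\nn{g_I^t}^2\le(G+\omega)^2 .
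\end{equation}
Thus $s:=\max_{t<T}\nn{g_I^t-g^t}$ satisfies $s^2+g_{\min}^2\le(G+\omega)^2$.

Fix $t<T$, and write $u=\nabla\cL(\bt^t)$ and $g=g^t$. The difference $\bt^t-\theta_I^t$ is the sum of the terms $\eta(g_I^k-g^k)$ since the last reset, and there are at most $R-1$ of them. The triangle inequality, smoothness and Cauchy--Schwarz over $i$ give
\begin{equation}\label{eq:gap}
\nn{u-g}\le\nn{e_I^t}+\nn{\textstyle\sum_i\alpha_i(\nabla\cL_i(\bt^t)-\nabla\cL_i(\theta_i^t))}
\le\omega+\Lambda\nn{\bt^t-\theta_I^t}\le\omega+\beta s .
\end{equation}

\smallskip
\noindent\textit{Descent.}
The risk $\cL$ is $\overline L$-smooth, so \eqref{eq:avg} gives $a_{t+1}\le a_t-\eta\langle u,g\rangle+\frac12\overline L\eta^2\nn g^2$. Adding $\eta(\frac12\nn u^2-\rho a_t)$, which is nonnegative by the PL condition, yields
\begin{equation}\label{eq:descent}
a_{t+1}\le(1-\rho\eta)a_t+\frac\eta2\big(\nn{u-g}^2-\nn g^2\big)+\frac{\overline L\eta^2}{2}\nn g^2 .
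\end{equation}
By \eqref{eq:pyth}, the last term is at most $\overline L\eta^2(\omega^2+G^2)$. It therefore suffices to prove
\begin{equation}\label{eq:claim}
V:=\nn{u-g}^2-\nn g^2+g_{\min}^2-\omega^2\ \le\ \omega^2+8\beta^2G^2 .
\end{equation}
Indeed, \eqref{eq:descent} then becomes $a_{t+1}\le(1-\rho\eta)a_t+\eta B$, and summing the geometric series gives the theorem.

\smallskip
\noindent\textit{The case $s\le2G$.}
By \eqref{eq:gap} and $g_{\min}^2\le\nn g^2$, we always have
\begin{equation}\label{eq:V}
V\le(\omega+\beta s)^2-\omega^2\le\omega^2+2\beta^2s^2 .
\end{equation}
For $s\le2G$ this proves \eqref{eq:claim}.

\smallskip
\noindent\textit{The case $s>2G$.}
Now $\omega\ge s-G>G\ge\nn u$. The map $r\mapsto2(\omega+\beta s)r-r^2$ increases on $[0,G]$, so \eqref{eq:gap} gives
\[
\nn{u-g}^2-\nn g^2=2\langle u,u-g\rangle-\nn u^2\le2(\omega+\beta s)G-G^2 .
\]
Put $y=2\omega+\beta s$ and $\tau=\beta s/y$. Adding $g_{\min}^2\le(G+\omega)^2-s^2$ gives $V\le2Gy-s^2\le G^2y^2/s^2$, and hence $\tau^2V\le\beta^2G^2$. The first inequality of \eqref{eq:V} reads $V\le\tau y^2$. We may assume $V>0$, so that $\tau>0$. Since $\omega=(1-\tau)y/2$,
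\[
\omega^2+8\beta^2G^2\ge\Big(\frac{(1-\tau)^2}{4\tau}+8\tau^2\Big)V
\ge\Big(\frac1{8\tau}+\frac1{8\tau}+8\tau^2-\frac12\Big)V\ge V .
\]
The last step is the AM--GM inequality for three numbers with product $1/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
When $\overline L\eta\le1$, the total coefficient of $\nn g^2$ in \eqref{eq:descent} is nonpositive. Drop that term, apply \eqref{eq:gap} with $s\le G+\omega$, and sum the geometric series.
\end{proof}

\subsection{Proof of Lemma~\ref{le:mix}}

\begin{proof}
We have $e_i^t=(1-\epsilon_i^t)e_{i,D}^t+\epsilon_i^te_{i,Q}^t$. Convexity of $\|\cdot\|^2$ and conditioning on $\epsilon_i^t$ give
$\E\|e_i^t\|^2\le\omega_D^2+\E[\epsilon_i^t](\omega_{D,Q}^2-\omega_D^2)$.
Average over $i$ and use $\omega_{D,Q}\ge\omega_D$.
\end{proof}

\subsection{An Additional Lemma and Its Proof}\label{pr:explicit}

The proof of Theorem~\ref{th:main} is complete. This subsection evaluates the error constants, which is the role of Lemmas~2--4 in \citet{profl}.

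As there, suppose that $|\ell|\le\ell_{\max}$, $\|\nabla\ell\|\le G$, $\|J_i\|_F\le F$ and $\|d^2f_i/d\theta^2\|\le M$. Suppose that $\|\chi\|\le S$ at the true and estimated parameters; they take $S^2=\mathcal O(d)$. Let $\chi$ be $K$-Lipschitz in $f$. This makes explicit a step that they delegate to \citet{izzo}. Note that $\|\psi\|\le\Psi:=G+\ell_{\max}FS$.

Client $i$ draws at least $n_i$ points per iteration. Generate each point $z_j$ by drawing a clean reference point $z_j'\sim D_i(\theta_i^t)$ and replacing it, with probability $\epsilon_i^{\mathrm{orig}}$, by a draw from $Q_i$. Let $\varsigma_i^2$ bound the mean-square difference between the averages of $\psi(z_j')$ over the retained indices and over all indices. This selection error is zero for \textsc{PoFL}.

The estimate $\widehat f_i^t$ is the empirical mean of a $1$-Lipschitz statistic, such as the data point or a group indicator among its coordinates. The statistic has mean $f_i(\theta)$ under $D_i(\theta)$ and mean $f_{Q_i}$ under $Q_i$, so $\|f_{Q_i}-f_i(\theta_i^t)\|\le W$. Following \citet{profl}, write
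\[
\xi^t:=\widehat f_i^t-f_i(\theta_i^t)
=(1-\epsilon_i^t)\,\mathrm{err}^t+\epsilon_i^t\big(f_{Q_i}-f_i(\theta_i^t)\big)+\mathrm{err}^t_{\mathrm{sel}},
\]
where $\mathrm{err}^t$ is the sampling error on the reference points and $\mathrm{err}^t_{\mathrm{sel}}$ is the remainder. Let $f_\varphi/n_i$ and $\omega_{\mathrm{sel},i}^2$ bound their mean squares, and put $\epsilon_i=\max_{t<T}\E[\epsilon_i^t]$. By convexity,
\[
\E\|\xi^t\|^2\le\nu_i^2:=2\big(f_\varphi/n_i+\epsilon_iW^2+\omega_{\mathrm{sel},i}^2\big).
\]

\begin{lemma}[Explicit error constants]\label{le:explicit}
Assume the conditions of this subsection.
\begin{enumerate}
\item[(a)] If almost surely $\sigma_d(\Delta\theta_i)\ge\eta\lambda_i>0$ and the columns of $\Delta\theta_i$ have norm at most $b$, then the finite-difference Jacobian satisfies
\[
\E\|\widehat J_i^t-J_i(\theta_i^t)\|_F^2\le\frac{H\,(8\nu_i^2+M^2b^4/2)}{\eta^2\lambda_i^2}.
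\]
\item[(b)] At any iteration where $\E\|\widehat J_i^t-J_i(\theta_i^t)\|_F^2\le\omega_J^2$ for all $i$, inequality \eqref{eq:omega} holds with
\[
\omega_D^2=5\max_i\Big(\ell_{\max}^2S^2\omega_J^2+\ell_{\max}^2F^2K^2\nu_i^2+\varsigma_i^2+\frac{\Psi^2}{n_i}\Big),
\qquad \omega_Q^2=20\Psi^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=J_i(\theta_i^t)$ and $\widehat J=\widehat J_i^t$.

(a) The matrix $\Delta\theta_i$ has full row rank, so $\widehat J-J=(\Delta\widehat f_i-J\Delta\theta_i)(\Delta\theta_i)^\dagger$. By Taylor's theorem, column $k$ of the first factor is $\xi^{t-k}-\xi^t$ plus a vector of norm at most $Mb^2/2$. Its mean square is thus at most $8\nu_i^2+M^2b^4/2$. There are $H$ columns, and the second factor has operator norm at most $1/(\eta\lambda_i)$.

(b) Pass from $g_i^t$ to $\nabla\cL_i(\theta_i^t)$ by five replacements.
\begin{enumerate}
\item Replace $\widehat J$ by $J$. The change is at most $\ell_{\max}S\|\widehat J-J\|_F$.
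\item Replace $\widehat f_i^t$ by $f_i(\theta_i^t)$. The change is at most $\ell_{\max}FK\|\xi^t\|$.
\item Replace each retained $z_j$ by $z_j'$. The change is at most $2\Psi\epsilon_i^t$.
\item Average over all indices. The mean-square change is at most $\varsigma_i^2$.
\item Replace this average by its mean. Given the past, the reference points are i.i.d., so the mean-square change is at most $\Psi^2/n_i$.
\end{enumerate}
Cauchy--Schwarz and $(\epsilon_i^t)^2\le\epsilon_i^t$ give $\E\|e_i^t\|^2\le\omega_D^2+\E[\epsilon_i^t]\,\omega_Q^2$. Average over $i$ and use $\omega_D^2+\omega_Q^2\le\omega_{D,Q}^2$.
\end{proof}

To compare with \citet{profl}, take $b=\eta GH$, which corresponds to the steps of length at most $\eta G$ in their Taylor estimate. The bound in (a) is then, term by term, at most the quantity $\omega_F$ of their Lemma~2. Since $\eta^2\lambda_i^2\le Hb^2$, we also have $\nu_i^2\le b^2\omega_F/8$. With $n=\min_i n_i$ and $\omega_F$ maximized over clients, part (b) gives
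\[
\omega_D^2=\mathcal O\big(\ell_{\max}^2d\,(\omega_F+F^2/n)\big)+5\max_i\varsigma_i^2,
\qquad \omega_Q^2=\mathcal O(\ell_{\max}^2dF^2),
\]
where the implied constants depend on $FKb$ and $G/(\ell_{\max}F)$. This recovers the orders in their Lemma~4, together with the selection error that they include when proving their Lemma~5.

Like their Lemma~2, part (a) concerns the local finite-difference Jacobian. During the warm-up, part (b) applies with $\omega_J=F$. For a cluster average, $\omega_J$ must also account for differences between the clients' Jacobians. Here, as in the original theorem, the uniform constants have to cover those iterations too.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
Ajalloeian, A. and Stich, S.~U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

\bibitem[Haddadpour and Mahdavi(2019)]{haddadpour}
Haddadpour, F. and Mahdavi, M. (2019). On the convergence of local descent methods in federated learning. arXiv:1910.14425.

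\bibitem[Hamaguchi et~al.(2026)]{hamaguchi}
Hamaguchi, H., Hikima, Y., Sawada, H., and Takeda, A. (2026). Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562.

\bibitem[Huber(1964)]{huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101.

\bibitem[Izzo et~al.(2021)]{izzo}
Izzo, Z., Ying, L., and Zou, J. (2021). How to learn when data reacts to your model: Performative gradient descent. In \emph{ICML}. arXiv:2102.07698.

\bibitem[Jin et~al.(2024)]{jin}
Jin, K., Yin, T., Chen, Z., Sun, Z., Zhang, X., Liu, Y., and Liu, M. (2024). Performative federated learning: A solution to model-dependent and heterogeneous distribution shifts. In \emph{AAAI}.

\bibitem[Karimi et~al.(2016)]{karimi}
Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}.

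\bibitem[Li et~al.(2021)]{page}
Li, Z., Bao, H., Zhang, X., and Richt\'arik, P. (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}. arXiv:2008.10898.

\bibitem[Mania et~al.(2017)]{mania}
Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M.~I. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4):2202--2229.

\bibitem[McMahan et~al.(2017)]{mcmahan}
McMahan, H.~B., Moore, E., Ramage, D., Hampson, S., and Ag\"uera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}.

\bibitem[Perdomo et~al.(2020)]{perdomo}
Perdomo, J., Zrnic, T., Mendler-D\"unner, C., and Hardt, M. (2020). Performative prediction. In \emph{ICML}.

\bibitem[Polyak(1963)]{polyak}
Polyak, B.~T. (1963). Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653.

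\bibitem[Stich(2019)]{stich}
Stich, S.~U. (2019). Local SGD converges fast and communicates little. In \emph{ICLR}. arXiv:1805.09767.

\bibitem[Zheng et~al.(2024)]{profl}
Zheng, X., Xie, T., Tan, X., Zhang, X., and Yener, A. (2024). \textsc{ProFL}: Performative robust optimal federated learning. arXiv:2410.18075. Numbering follows the manuscript accepted in \emph{IEEE Transactions on Signal Processing} (2026), DOI 10.1109/TSP.2026.3742668.

\end{thebibliography}

\end{document}
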